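# Learning the Downstream Value of Probabilistic Predictions: A Characterization and the Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic prediction is worth what it earns in the decision it informs. *Evaluation alignment* seeks a proper scoring rule that reproduces this value. The rule is learned from logged triples, each holding $M$ samples of a prediction, the outcome, and the realized profit. We determine when this is possible and how much data it takes. Our main tool is a dimension-free inequality: when decisions are made from samples, two decision problems with close optimal values also have close realized profits. It yields a characterization of the alignable classes of tasks on any outcome space. For Lipschitz tasks with a real outcome, we find the minimax squared error up to absolute constants, jointly in the amount of data, the ensemble size, the complexity of the task and the miscalibration of the predictions. With $k$ actions, bounded miscalibration and a large number $n$ of triples, it has order $M^{-1/2}+(k\sqrt M/n)^{1/2}$. Sampling is essential: for exact predictive distributions, the worst-case error stays constant however large $n$ is.

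## 1 Introduction

Retailers and grid operators act on probabilistic predictions, and they judge those predictions by the profit that follows. General-purpose proper scoring rules [2] can rank imperfect predictions differently from this downstream value. Shahroudi, Komisarenko and Kull [1] proposed to close the gap from data. They run the downstream task on logged predictions and fit a threshold-weighted continuous ranked probability score (CRPS) [3] to the realized profits. They prove that exact alignment is possible when the downstream score is a reweighting of the upstream integral score. General decision problems and finite data are left open.

A toy example shows the difficulty. Suppose two opposite bets have almost the same expected profit under a prediction. An arbitrarily small change in costs can then reverse the decision and change the realized profit by a constant. Knowing the task very accurately therefore says little about its score. Now suppose the decision is computed from $M$ samples of the prediction. The comparison carries noise of order $M^{-1/2}$, so a cost change of size $\delta$ reverses it with probability about $\delta\sqrt M+M^{-1/2}$. We show that no Lipschitz task is more sensitive than this, whatever its action space.

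We address two questions:

1. For which downstream tasks can an aligned proper score be learned?
2. How many runs of the downstream task does this take?

Several studies fit an evaluation to data. Lu et al. [4] fit separable proper scores to reference scores, and Shah et al. [5] fit surrogate losses to solver outputs. Others build a score or training loss from a specified task or family of tasks [6, 7, 8]. Generalization bounds for decision losses [9] also take the task as known, and rely on polyhedral structure or margins. To our knowledge, no learnability criterion or minimax rate has been given for learning the score of an unknown task.

The closest mathematical precedent is the theorem of Caponnetto and Rakhlin [10]. For a Donsker class, they show that the empirical near-minimizers with tolerance $o(M^{-1/2})$ have vanishing diameter, and they obtain a rate under further assumptions. Our inequality compares two different problems, holds for every $M$, allows distribution shift and has the optimal order. It is a sampling analogue of the fact that close convex functions have close gradients on average [11]. The proof uses the replace-one identity of stability theory [12] and an exchangeable pair [13]. Smoothing an optimizer by injected noise is also well known [14]. Here the samples already supply the noise.

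The contributions are these:

1. We prove that aligning optimal values aligns realized scores, with no margin condition (Theorem 2).
2. We characterize alignability among the classes of tasks that can be solved uniformly from samples (Theorem 3).
3. We determine the minimax rate for univariate regression, and attain it with a proper score (Theorem 4).
4. We give a ranking guarantee and a computational barrier, and show that the transformed CRPS of [1] cannot align with the newsvendor problem.

Section 2 fixes the setting and Section 3 states the main results. Section 4 describes the learner, Section 5 treats inventory optimization, and Section 6 concludes.

## 2 Preliminaries

Outcomes lie in a measurable space $\mathcal Y$, and $Pw=\int w\,dP$. Larger scores are better. The letters $c,C$ denote positive absolute constants. We adopt the usual measurability conventions of empirical process theory.

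***Downstream task.*** An action $a$ has a *profile* $w=\pi(a,\cdot):\mathcal Y\to[0,1]$, which gives its profit at each outcome. A task is a set $W$ of profiles, together with a rule that picks a maximizer $w_P\in W$ of $Pw$ for each distribution $P$. Its *score* and *value function* are
$$S(P,y)=w_P(y),\qquad G(P)=\max_{w\in W}Pw .$$
The score is proper, because $Qw_P\le Qw_Q$. Conversely, every proper score with values in $[0,1]$ is the score of a task. We refer to a task by its score $S$. A task is *Lipschitz* if $\mathcal Y=[0,1]$ and all its profiles are 1-Lipschitz.

***Sample-based prediction.*** As in [1], a prediction $P$ is represented by an *ensemble* of independent draws $Z_1,\dots,Z_M\sim P$. We write $\hat P$ for their empirical distribution. The downstream solver optimizes against $\hat P$, so the downstream score at outcome $Y$ is $S(\hat P,Y)$. Proxy scores are evaluated at $\hat P$ too.

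***Miscalibration.*** The outcome $Y$ has law $Q$ and is independent of the ensemble, given $(P,Q)$. For $\Gamma\ge1$, we call $(P,Q)$ *admissible* if $Q\ll P$ and $\int(dQ/dP)^2dP\le\Gamma$. Calibrated predictions have $\Gamma=1$. Nothing else is assumed about $P$.

***Sampling error.*** The accuracy with which an ensemble evaluates all actions is measured by
$$\rho_M(S)=\sup_{(P,Q)\text{ admissible}}\mathbb E\sup_{w\in W}\Big|\frac1M\sum_{j=1}^M\frac{dQ}{dP}(Z_j)\,\big(w(Z_j)-Qw\big)\Big| .$$

**Lemma 1.** *A task with $k$ actions has $\rho_M\le\sqrt{k\Gamma/M}$. Every Lipschitz task has $\rho_M\le\sqrt{\Gamma/M}$.*

*Proof.* For one function with values in $[0,1]$, the summands are centered and have second moment at most $\Gamma$. For the first claim, bound the squared maximum by the sum of squares. For the second, write $w=w(0)+\int_0^1w'(t)\mathbf 1\{\cdot>t\}\,dt$ with $|w'|\le1$, and apply the one-function bound to each indicator. ∎

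***Alignment error.*** An *environment* draws admissible pairs $(P_i,Q_i)$ independently from an arbitrary law. The learner sees $n$ triples $(\hat P_i,Y_i,s_i)$. Here $s_i\in[0,1]$ has conditional mean $S(\hat P_i,Y_i)$, so the environment may add noise. The actions are not observed. The learner outputs a proxy $\hat S$, whose error on a fresh instance is
$$\mathbb E\big(\hat S(\hat P,Y)-S(\hat P,Y)\big)^2 .$$
Up to the noise variance, this is the expected alignment loss of [1]. For a class $\mathcal T$ of tasks, $R_{n,M}(\mathcal T)$ is the minimax error over all tasks in $\mathcal T$ and all environments.

Our upper bounds are attained by proper proxies. Our lower bounds hold for arbitrary proxies, even if the learner is also given the $P_i$.

## 3 Evaluation Alignment

The value function is stable: changing each profile by at most $\delta$ changes $G$ by at most $\delta$. The score is not. The next theorem shows that sampling passes stability from the value to the score.

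**Theorem 2 (values control scores).** *Let $S,S'$ be tasks on any outcome space, with value functions $G,G'$ and sampling errors at most $\rho$. For every admissible $(P,Q)$ and every $\delta\ge0$,*
$$\mathbb E\big(S(\hat P,Y)-S'(\hat P,Y)\big)^2\le(128M\delta+320)\rho+2\delta^2+\Pr\big(|G(\hat P)-G'(\hat P)|>\delta\big).$$

*Proof sketch.* Replace one ensemble member by a fresh draw. The change in $MG$ equals a difference of two realized profits, plus a nonnegative remainder of small mean. The replacement is reversible. Summation by parts therefore bounds the mean squared change in $M(G-G')$ by its size times its drift, and the drift is $O(\rho)$. The Appendix gives complete proofs of all three theorems in this section.

The two tasks may have different action sets. For Lipschitz tasks with $|G-G'|\le\delta\le1$, the bound is $C(\delta\sqrt{\Gamma M}+\sqrt{\Gamma/M})$, as in the toy example.

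Call $\mathcal T$ *alignable* if $\lim_{M\to\infty}\limsup_{n\to\infty}R_{n,M}(\mathcal T)=0$. We say that $\mathcal T$ *$\gamma$-shatters* distributions $P_1,\dots,P_d$ if there are levels $r_1,\dots,r_d$ such that, for every $\sigma\in\{\pm1\}^d$, some task in $\mathcal T$ satisfies $\sigma_i(G(P_i)-r_i)\ge\gamma$ for all $i$. Let $\mathrm{fat}_\gamma(\mathcal T)$ be the supremum of such $d$.

**Theorem 3 (characterization).** *Fix $\Gamma$, let $\mathcal T$ be any class of tasks, and put $\rho_M=\sup_{S\in\mathcal T}\rho_M(S)$.*

*(a) If $\mathrm{fat}_\gamma(\mathcal T)<\infty$ for all $\gamma>0$, then $\limsup_nR_{n,M}(\mathcal T)\le320\rho_M$ for every $M$.*

*(b) If $\mathrm{fat}_\gamma(\mathcal T)=\infty$ and $\rho_M\le\gamma/2$, then $R_{n,M}(\mathcal T)\ge\gamma^2/8$ for every $n$.*

*Hence a class with $\rho_M\to0$ is alignable if and only if $\mathrm{fat}_\gamma(\mathcal T)$ is finite for every $\gamma>0$.*

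The criterion involves only the value functions, and it covers classification and multivariate regression. For example, tasks with at most $k$ profiles from a uniform Glivenko–Cantelli class $\Phi$ are alignable. Indeed, by Jensen's inequality the worst-case Rademacher averages of $\{P\mapsto Pw:w\in\Phi\}$ are at most those of $\Phi$. Taking maxima of $k$ functions raises covering numbers at most to the power $k$.

For univariate regression we can give the exact rate. For $k\in[2,\infty]$ and $r\ge0$, let $\mathcal L(k,r)$ be the class of Lipschitz tasks with the following property: for each $\delta\in(0,1]$, the set $W$ contains a $\delta$-net in the supremum norm of size at most $k\delta^{-r}$.

- The case $r=0$ gives the tasks with at most $k$ actions.
- For suitable $k$, the class contains all tasks with actions in $[0,1]^r$ and profit 1-Lipschitz in the action.
- The case $k=\infty$ gives all Lipschitz tasks.

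**Theorem 4 (minimax rate).** *For all $n\ge2$, $M\ge1$, $\Gamma\ge1$, $k\in[2,\infty]$ and $r\ge0$,*
$$R_{n,M}(\mathcal L(k,r))\asymp\min\Big\{1,\ \sqrt{\Gamma/M}+\delta_n\sqrt{\Gamma M}\Big\},\qquad \delta_n=\min\Big\{\Big(\frac{k}{n\sqrt{\Gamma M}}\Big)^{\frac1{r+2}},\ \frac1{\log n}\Big\},$$
*with absolute constants on both sides. For $\Gamma\ge8$, the lower bound holds even with noiseless scores. If the solver and the learner receive $P$ in place of $\hat P$, the minimax error is at least $c$ for every $n$, already with two actions.*

The two terms pull in opposite directions. Small ensembles produce exact ties, and arbitrarily fine details of the task decide how these are broken. Large ensembles resolve small differences between tasks, which the learner must then estimate. Since $M$ also sets the solver's input, the trade-off concerns the whole pipeline. For fixed $\Gamma,k,r$ and large $n$, it gives the following orders.

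| Tasks | Minimax error (capped at 1) | Most favorable $M$ | Error at that $M$ |
|---|---|---|---|
| $k$ actions | $M^{-1/2}+(k\sqrt M/n)^{1/2}$ | $(n/k)^{2/3}$ | $(k/n)^{1/3}$ |
| $\mathcal L(k,r)$, $k<\infty$ | $M^{-1/2}+(M^{(r+1)/2}/n)^{1/(r+2)}$ | $n^{2/(2r+3)}$ | $n^{-1/(2r+3)}$ |
| All Lipschitz | $M^{-1/2}+\sqrt M/\log n$ | $\log n$ | $(\log n)^{-1/2}$ |

## 4 Alignment Model

The learner runs exponential weights over a finite set $\mathcal N$ of candidate tasks. By Theorem 2, this set only needs to approximate the value function.

**Algorithm 1 (alignment by aggregation).**

1. Before instance $i$, give each $S'\in\mathcal N$ the weight $\exp\big(-\tfrac12\sum_{j<i}(S'(\hat P_j,Y_j)-s_j)^2\big)$.
2. Let $\hat S_i$ be the weighted average of the scores in $\mathcal N$.
3. Output $\hat S=\frac1n\sum_{i=1}^n\hat S_i$.

Each $\hat S_i$, and hence $\hat S$, is an average of proper scores and is proper.

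**Lemma 5.** *Allow each pair $(P_i,Q_i)$ to depend on all earlier data. For every $S'\in\mathcal N$,*
$$\sum_{i=1}^n\mathbb E\big[(\hat S_i-S)(\hat P_i,Y_i)^2\big]\le\sum_{i=1}^n\mathbb E\big[(S'-S)(\hat P_i,Y_i)^2\big]+2\log|\mathcal N| .$$
*For independent, identically distributed instances, the error of $\hat S$ is at most that of $S'$ plus $2\log|\mathcal N|/n$.*

*Proof.* Squared loss on $[0,1]$ is $\tfrac12$-exp-concave. Thus, on every sequence, the cumulative loss of the $\hat S_i$ against the $s_i$ exceeds that of $S'$ by at most $2\log|\mathcal N|$ [17, Section 3.3]. Take expectations and subtract the noise variances from both sides. The last claim follows by convexity. ∎

The upper bound of Theorem 4 also holds for the average of these sequential errors. It therefore covers time series, and predictive models that are retrained against the current proxy, as long as each pair is admissible.

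### 4.1 Evaluating the Alignment

A small alignment error also controls rankings. Take any finite pool of predictive models whose predictions are admissible. Generate each triple from a uniformly chosen model.

**Corollary 6.** *Suppose the proxy has error $R$. Consider the ordered pairs of models whose expected downstream scores differ by at least $t$, but whose expected proxy scores are tied or reversed. In expectation, they form a fraction at most $2R/t^2$ of all ordered pairs.*

*Proof.* Let $e_a$ be the error in the expected score of model $a$. By Jensen's inequality, the average of $\mathbb Ee_a^2$ is at most $R$. So the average of $\mathbb E(e_a-e_b)^2$ over pairs is at most $2R$. Each pair in question has $|e_a-e_b|\ge t$, and Markov's inequality applies. ∎

The number of downstream runs needed for this guarantee does not depend on the number of models.

### 4.2 Architecture and Computation

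A $k$-action candidate has a simple form. It applies a map $(w_1,\dots,w_k)$ to the ensemble members, averages, selects the largest coordinate, and returns that coordinate evaluated at the outcome. This replaces the scalar chaining function of [1] by a vector-valued one, and the CRPS block by a maximization. The result is proper for every choice of the map.

Algorithm 1 enumerates such maps and is not efficient. There is a reason for this.

**Proposition 7.** *Let $\Gamma=8$ and let scores be noiseless. Suppose a learner for $\mathcal L(k,0)$ reaches error $\varepsilon+O(M^{-1/2})$, with training and evaluation time polynomial in $k$, $M$ and $1/\varepsilon$. Then DNF formulas are PAC learnable in polynomial time.*

The proof is in the Appendix. The conclusion is false under the random $K$-SAT assumption of [18]. The barrier disappears if each run reveals the chosen profile, because the profiles can then be cached, as in [19]. Theorem 2 gives this method a guarantee.

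**Corollary 8.** *Suppose $W$ has a $\delta/2$-net of size $N$. Let $\hat S_i$ be the task formed by the profiles chosen before instance $i$, with $\hat S_1$ any task. For any adaptive sequence of admissible pairs, the average sequential error is at most $(128M\delta+320)\rho_M(S)+2\delta^2+N/n$.*

*Proof.* For $i\ge2$, the cached task has sampling error at most $\rho_M(S)$ and value at most $G$. If its value at $\hat P_i$ falls short by more than $\delta$, the new profile is more than $\delta$ from every earlier one. There are at most $N$ such instances, counting the first. Apply Theorem 2 conditionally on the past and sum. ∎

## 5 Inventory Optimization as Downstream

The real-data application in [1] is a newsvendor problem. Scale orders and demands to $[0,1]$, and scale the profit to be $[0,1]$-valued and 1-Lipschitz in both. The task then lies in $\mathcal L(2,1)$, even with unknown nonlinear prices and holding costs. For fixed $\Gamma$, Algorithm 1 has error $O(M^{-1/2}+(M/n)^{1/3})$. No transformed CRPS can match this.

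**Proposition 9.** *Let $\pi(a,y)=\frac12+\min(a,y)-\frac a2$ with $a\in\{0,1\}$. Let $P=Q$ be Bernoulli$(p)$, with $p$ uniform on $\{\frac15,\frac25,\frac45\}$. For all large $M$, every threshold-weighted CRPS followed by an affine map has error at least $c$. This remains true if any function of the outcome is added.*

*Proof.* Let $\hat p$ be the ensemble mean. With chaining function $\nu$, the weighted CRPS is $|\nu(1)-\nu(0)|(\hat p-y)^2$. On the event $Y=1$, which has probability $7/15$, the proxy is therefore $\alpha+\beta(1-\hat p)^2$. Apart from ties, the downstream score there is $\frac12+\frac12\mathbf 1\{\hat p>\frac12\}$.

Consider the conditional second-moment matrix of $\big(1,(1-\hat p)^2,S(\hat P,1)\big)$. It converges as $M\to\infty$. The limit is nonsingular, because $(1,1,1)$, $(16,9,1)$ and $(1,1,2)$ are linearly independent. The conditional error is the quadratic form of this matrix at $(\alpha,\beta,-1)$, so it is at least the smallest eigenvalue. ∎

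## 6 Conclusion

Among classes of tasks that can be solved uniformly from samples, an aligned proper score can be learned exactly when the value functions have finite fat-shattering dimension. For univariate regression, Theorem 4 gives the cost. It also shows that the ensemble size is a statistical parameter of the problem, and that bounded miscalibration is needed.

The results have limits. The rates are worst-case, and they concern predictions from the source used for alignment or from the observed sequence. Theorem 3(b), and the lower bound of Theorem 4 for $\Gamma<8$, use noisy scores. The rate for calibrated predictions with noiseless scores remains open, as does efficient learning for structured tasks with hidden actions.

## Appendix

### A.1 Proof of Theorem 2

**An exchangeable pair.** Put $\bar Q=(P+Q)/2$ and $q=d\bar Q/dP=\frac12(1+dQ/dP)$. The pair $(P,\bar Q)$ is admissible, since $\int q^2dP\le(3+\Gamma)/4\le\Gamma$.

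Let $Z_0,Z_1,\dots,Z_M$ be independent with law $P$, and let $I$ be an independent uniform index in $\{1,\dots,M\}$. Let $\hat P^*$ be $\hat P$ with $Z_I$ replaced by $Z_0$. Set
$$\omega=q(Z_0)q(Z_I),\qquad\mathcal F=\sigma(Z_1,\dots,Z_M).$$
Swapping $Z_0$ and $Z_I$ preserves the joint law, fixes $\omega$, and exchanges $\hat P$ with $\hat P^*$.

**One task.** Write $w=w_{\hat P}$ and $U=M(G(\hat P^*)-G(\hat P))$. Since $G(\hat P^*)\ge\hat P^*w$, we have $U\ge w(Z_0)-w(Z_I)\ge-1$. The same argument with the two ensembles exchanged gives $U\le1$. Hence
$$U=w(Z_0)-w(Z_I)+b,\qquad0\le b\le2.\tag{1}$$
As $w$ is $\mathcal F$-measurable,
$$\mathbb E\big[\omega\,(w(Z_0)-w(Z_I))\mid\mathcal F\big]=\frac1M\sum_{j=1}^Mq(Z_j)\big(\bar Qw-w(Z_j)\big).$$
The right side has $L^1$ norm at most $\rho$. The swap gives $\mathbb E[\omega U]=0$. Using (1) and $b\ge0$, we obtain
$$\mathbb E[\omega b]\le\rho,\qquad\mathbb E\big|\mathbb E[\omega U\mid\mathcal F]\big|\le2\rho.\tag{2}$$
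Define $w',U',b'$ in the same way for $S'$. They also satisfy (1) and (2).

**Two tasks.** Let $\Delta=M(G-G')(\hat P)$ and $\Delta^*=M(G-G')(\hat P^*)$. Then $\Delta^*-\Delta=U-U'\in[-2,2]$. Let $H=\{|\Delta|\le M\delta\}\in\mathcal F$, and let $\psi$ clip its argument to $[-L,L]$, where $L=M\delta+2$.

The product $(\psi(\Delta^*)-\psi(\Delta))(U-U')$ is nonnegative. On $H$ no clipping occurs, so the product equals $(U-U')^2$. The swap and (2) now give
$$\begin{aligned}\mathbb E[\omega(U-U')^2\mathbf 1_H]&\le\mathbb E\big[\omega(\psi(\Delta^*)-\psi(\Delta))(U-U')\big]\\&=-2\,\mathbb E\big[\psi(\Delta)\,\mathbb E[\omega(U-U')\mid\mathcal F]\big]\le8L\rho .\end{aligned}$$
Also $(b-b')^2\le2(b+b')$, so $\mathbb E[\omega(b-b')^2]\le4\rho$. Put $v=w-w'$. By (1),
$$\mathbb E\big[\omega(v(Z_0)-v(Z_I))^2\mathbf 1_H\big]\le16L\rho+8\rho=(16M\delta+40)\rho .$$

**Back to the outcome.** We have $\omega\ge\frac14\frac{dQ}{dP}(Z_0)$. We may therefore drop $\omega$ and replace $Z_0$ by $Y\sim Q$, at the cost of a factor 4. Jensen's inequality over $I$ then gives
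$$\mathbb E\big[(v(Y)-\hat Pv)^2\mathbf 1_H\big]\le(64M\delta+160)\rho .$$
On $H$ we have $|\hat Pv|=|G(\hat P)-G'(\hat P)|\le\delta$. Thus
$$\mathbb E[v(Y)^2\mathbf 1_H]\le(128M\delta+320)\rho+2\delta^2 .$$
Outside $H$, use $|v|\le1$. Since $v(Y)=S(\hat P,Y)-S'(\hat P,Y)$, the theorem follows. ∎

### A.2 Proof of Theorem 3

**(a)** For a class of $[0,1]$-valued functions, let $N_\infty(\eta,m)$ be its largest covering number at scale $\eta$, in the maximum norm on $m$ points. By [15, 16], the following are equivalent:

- The fat-shattering dimension is finite at every scale.
- For every $\eta>0$, $\log N_\infty(\eta,m)=o(m)$.
- Empirical means converge to true means uniformly over the class and over all distributions.

The value functions of $\mathcal T$ have the second property. So does the class $\{|G-G'|\}$, whose covering numbers are at most $N_\infty(\eta/2,m)^2$. Its expected uniform deviation on $m$ independent points is therefore at most some $u_m\to0$, for every distribution.

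Fix $\eta,\delta>0$ and let $m=\lfloor n/2\rfloor$. Choose $\mathcal N\subset\mathcal T$ whose value functions form an $\eta$-cover on the first $m$ ensembles, with $\log|\mathcal N|=o(m)$. Some $S'\in\mathcal N$ has value within $\eta$ of the true $G$ on those ensembles. On a fresh ensemble, $\mathbb E|G-G'|(\hat P)\le\eta+u_m$.

Run Algorithm 1 on the next $m$ triples. Apply Lemma 5 and Theorem 2 conditionally on the first half, and then Markov's inequality. The error is at most
$$(128M\delta+320)\rho_M+2\delta^2+\frac{\eta+u_m}{\delta}+o(1),$$
uniformly over tasks and environments. Let $n\to\infty$, then $\eta\to0$, then $\delta\to0$.

**(b)** Take $d$ distributions that are $\gamma$-shattered by tasks $S_\sigma$, and draw $\sigma$ uniformly. The environment picks one of the $P_i$ uniformly, sets $Q=P_i$, and reports a Bernoulli score.

Let $\mu_i$ be the expected downstream score under $P_i$. Propriety gives $\mu_i\le G_\sigma(P_i)$. In the other direction,
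$$\mu_i\ge\mathbb EG_\sigma(\hat P)-\rho_M\ge G_\sigma(P_i)-\rho_M .$$
Hence $\sigma_i(\mu_i-r_i)\ge\gamma/2$.

Let $\hat\mu_i$ be the expected score of the learned proxy under $P_i$, and guess $\sigma_i$ by the sign of $\hat\mu_i-r_i$. A wrong guess implies $|\hat\mu_i-\mu_i|\ge\gamma/2$. By Jensen's inequality, the alignment error is at least $\bar e\gamma^2/4$, where $\bar e$ is the average probability of a wrong guess.

Only the $n$ binary scores depend on $\sigma$, so the data contain at most $n$ bits of information about it. Fano's inequality, summed over the independent coordinates, gives $1-H_2(\bar e)\le n/d$, where $H_2$ is binary entropy. As $d\to\infty$, this forces $\bar e\to\frac12$. ∎

### A.3 Proof of Theorem 4: Upper Bound

For $\delta\in(0,1]$, the 1-Lipschitz functions from $[0,1]$ to $[0,1]$ contain a $\delta$-net of size at most $e^{C_0/\delta}$, with $C_0$ absolute [20]. Let $\mathcal N$ contain one task for each nonempty subset of this net with at most $k\delta^{-r}$ elements. Then
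$$\log|\mathcal N|\le\min\{C_0k\delta^{-r-1},\ e^{C_0/\delta}\}.$$

Given $S\in\mathcal L(k,r)$, take a $\delta$-net of its profiles of the permitted size, and round each member to the fixed net. This gives $S'\in\mathcal N$ with $|G-G'|\le2\delta$ everywhere. By Lemma 1, Theorem 2 and Lemma 5, the error is at most
$$C\Big(\sqrt{\Gamma/M}+\delta\sqrt{\Gamma M}+\frac{\log|\mathcal N|}{n}\Big).$$
The choice of $S'$ does not depend on the predictions, so the bound also holds in the sequential setting.

If $\delta=(k/(n\sqrt{\Gamma M}))^{1/(r+2)}$, the last term is at most $C_0\delta\sqrt{\Gamma M}$. If $\delta=2C_0/\log n$, it is at most $n^{-1/2}\le C/\log n$. Use the choice that corresponds to the minimum in $\delta_n$. If that choice exceeds 1, the claimed bound is at least an absolute constant and holds trivially. ∎

### A.4 Proof of Theorem 4: Lower Bound

We use Assouad's method [21]. The task hides many bits, each of which affects the decision only when two opposite bets are nearly tied.

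**The tasks.** Take integers $B\ge2$ and $1\le J\le\min\{e^{B/8},kB^r/2\}$. Set
$$\Lambda=\max\{\Gamma,8\},\qquad\eta=\frac1{1024B},\qquad p=\min\big\{1,(1+\eta M)\sqrt{\Lambda/M}\big\}.$$
Define the points
$$y_0=0,\quad y_1=\tfrac14,\quad x_\ell=\tfrac12+\tfrac{\ell}{8B}\ \ (1\le\ell\le B),\quad t_u=\tfrac34+\tfrac{u}{8B}\ \ (1\le u\le2B).$$

Split the points $t_u$ into $B$ pairs. Choose sets $T_1,\dots,T_J$, each containing one point of every pair, with $|T_j\setminus T_{j'}|\ge B/4$ for $j\ne j'$. A greedy choice works, because by Hoeffding's inequality each chosen set excludes at most a fraction $e^{-B/8}$ of the candidates.

For $\theta\in\{\pm1\}^{J\times B}$, the task $S_\theta$ has $2J$ profiles, obtained by linear interpolation of these values:

| | $y_0$ | $y_1$ | $x_\ell$ | $t_u\in T_j$ | $t_u\notin T_j$ |
|---|---|---|---|---|---|
| $w_{j,0}$ | $5/8$ | $3/8$ | $1/2$ | $1/2$ | $1/2-1/(8B)$ |
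| $w_{j,1}$ | $3/8$ | $5/8$ | $1/2+\eta\theta_{j\ell}$ | $1/2$ | $1/2-1/(8B)$ |

Ties are broken by a fixed order on the indices. All profiles are 1-Lipschitz. Profiles with the same second index are within $1/(8B)$ of each other, so two profiles form a $\delta$-net when $\delta\ge1/B$. When $\delta<1/B$, we have $2J\le kB^r\le k\delta^{-r}$. Thus $S_\theta\in\mathcal L(k,r)$.

**The environment.** Draw $(j,\ell)$ uniformly. The prediction $P_{j\ell}$ puts mass $1/(2\Lambda)$ on each of $y_0$ and $y_1$. Half of the remaining mass is at $x_\ell$, and half is uniform on $T_j$.

- If $\Gamma\ge8$, let $Q$ be uniform on $\{y_0,y_1\}$ and report exact scores. Then $\int(dQ/dP)^2dP=\Gamma$.
- If $\Gamma<8$, let $Q=P_{j\ell}$ and report Bernoulli scores.

In both cases $Y\in\{y_0,y_1\}$ with probability at least $1/8$.

**The decision.** Call an ensemble from $P_{j\ell}$ *bad* if, for some $j'\ne j$, fewer than $M/20$ members lie in $T_j\setminus T_{j'}$. Each such set has probability at least $7/64>1/10$. By Hoeffding's inequality, an ensemble is bad with probability at most
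$$\beta=(J-1)e^{-M/200}.$$
If the ensemble is not bad, then for $j'\ne j$ and $a\in\{0,1\}$,
$$\hat P(w_{j,a}-w_{j',a})\ge\frac1{160B}-2\eta>0 .$$
So the solver chooses $w_{j,0}$ or $w_{j,1}$.

Let $D$ be the number of members at $y_1$ minus the number at $y_0$, and let $K$ be the number at $x_\ell$. Then
$$M\hat P(w_{j,1}-w_{j,0})=D/4+\eta\theta_{j\ell}K.\tag{3}$$
The bit $\theta_{j\ell}$ determines the choice if $|D|<4\eta K$. It has no effect on the choice if $|D|>4\eta M$.

**Near ties.** We claim that
$$\Pr(|D|\le4\eta M)\le Cp,\qquad\Pr(|D|<4\eta K)\ge cp.\tag{4}$$
Let $m\sim\mathrm{Bin}(M,1/\Lambda)$ count the members in $\{y_0,y_1\}$. Given $m$, the variable $D$ is a sum of $m$ independent signs, and $K\sim\mathrm{Bin}(M-m,\frac12)$ is independent of it. Stirling's formula gives, for $z>0$,
$$\Pr(|D|\le z\mid m)\le\frac{C(1+z)}{\sqrt{m+1}},\qquad\Pr(|D|<z\mid m)\ge c\min\Big\{1,\frac{1+z}{\sqrt{m+1}}\Big\}\quad(m\text{ even}).$$
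The first part of (4) follows from $\mathbb E(m+1)^{-1}\le\Lambda/(M+1)$ and Jensen's inequality.

For the second part, $m$ is even with probability $\frac12(1+(1-2/\Lambda)^M)\ge\frac12$. It exceeds $4M/\Lambda$ with probability at most $\frac14$. So with probability at least $\frac14$, it is even and at most $4M/\Lambda\le M/2$. Given such an $m$, we have $K\ge M/4$ with probability at least $\frac12$. Taking $z=\eta M$ completes the proof of (4).

**One bit is hard to detect.** Flip $\theta_{j\ell}$. The law of the prediction, ensemble and outcome does not change. For an instance drawn from $P_{j'\ell'}$, the effect on the score is as follows.

- If $\ell'\ne\ell$, neither the ensemble nor the outcome visits $x_\ell$, and the score is unchanged.
- If $\ell'=\ell$ and $j'\ne j$, the score is unchanged unless the ensemble is bad.
- If $(j',\ell')=(j,\ell)$, the chosen action is unchanged unless the ensemble is bad or $|D|\le4\eta M$. With the action unchanged, the score moves only when $Y=x_\ell$, and then by at most $2\eta$.

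The event $Y=x_\ell$ occurs only in the Bernoulli environment. The means there lie in $[\frac14,\frac34]$, so this change contributes at most $C\eta^2\le Cp$ to the conditional squared Hellinger distance. Altogether, the squared Hellinger distance between the two laws of one triple is at most $C(p+J\beta)/(JB)$.

Suppose that, for a small enough absolute constant $c_1\le1$,
$$np\le c_1JB,\qquad J\beta\le c_1p.\tag{5}$$
Squared Hellinger distance is subadditive over independent samples. The two laws of the $n$ triples are therefore within total variation $\frac12$.

**One bit matters.** Under $P_{j\ell}$, consider the event that the ensemble is not bad, $|D|<4\eta K$, and $Y\in\{y_0,y_1\}$. By (4) and (5), it has probability at least $cp$. By (3), flipping $\theta_{j\ell}$ changes the score by $\frac14$ on this event. At each such test point, the squared error averaged over the two tasks is at least $(1-\frac12)(\frac18)^2$. Averaging over $\theta$ and $(j,\ell)$ shows that
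$$\text{(5) implies }R_{n,M}\ge cp.\tag{6}$$

**Choice of parameters.** First take $J=1$ and $B\ge n/c_1$. Then $\beta=0$ and (5) holds, so
$$R_{n,M}\ge c\min\{1,\sqrt{\Gamma/M}\}.\tag{7}$$

Next put $\delta=\min\{\delta_n,(\Gamma M)^{-1/2}\}\le1$ and $\varepsilon=\delta\sqrt{\Gamma M}\le1$. It remains to prove $R_{n,M}\ge c\varepsilon$. Let $A=\max\{8,4/c_1\}$, and let $A_0\ge2048A$ be a large absolute constant. If $\delta M\le A_0$, then $\varepsilon\le A_0\min\{1,\sqrt{\Gamma/M}\}$, and (7) suffices.

Otherwise, set
$$B=\lceil A/\delta\rceil,\qquad J=\min\{n,\lfloor kB^r/2\rfloor\}.$$
These values are allowed, because $J\le n\le e^{1/\delta}\le e^{B/8}$. Since $\eta M\ge1$ and $\Gamma\le\Lambda\le8\Gamma$,
$$\frac{\varepsilon}{2048A}\le p\le\frac{\varepsilon}{A}.$$

If $J=n$, the first condition in (5) follows from $p\le1/A$. If not, it follows from $\delta^{r+2}\le k/(n\sqrt{\Gamma M})$, which gives
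$$JB\ge\tfrac14k\delta^{-r-1}\ge\tfrac14n\varepsilon\ge np/c_1 .$$
For the second condition, note that $\log n\le1/\delta<M/A_0$ and $M>A_0$. For $A_0$ large enough,
$$J\beta\le e^{2M/A_0-M/200}\le c_1M^{-1/2}\le c_1p .$$
Now (6) gives $R_{n,M}\ge c\varepsilon$. Together with (7), this proves the lower bound.

**Exact predictions.** Take $J=1$ and $B=2n$, and give the solver $P_{1\ell}$ itself. The two bets balance exactly, so $\theta_{1\ell}$ always determines the choice. Flipping this bit changes the law of the data by at most $n/B=\frac12$ in total variation. The same averaging gives error at least $\frac18\cdot\frac12\cdot\frac1{64}$. ∎

### A.5 Proof of Proposition 7

Let $\phi$ be a DNF formula with $k-1$ terms on $d\ge2$ variables. Use the points of Section A.4 with $B=d$, and identify the $t_u$ with the literals. For an assignment $x$, let $P_x$ put mass $\frac1{16}$ on each of $y_0,y_1$, and spread the rest uniformly over the literals true under $x$. Let $Q$ be uniform on $\{y_0,y_1\}$. The pair is admissible for $\Gamma=8$.

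Define $k$ profiles by linear interpolation.

- Each term has a profile with values $(\frac38,\frac58)$ at $(y_0,y_1)$. It equals $\frac12-\frac1{8d}$ at the negations of the term's literals, and $\frac12$ at the other literals.
- A default profile has values $(\frac58,\frac38)$ at $(y_0,y_1)$, and equals $\frac12-\frac1{16d^2}$ at every literal.

Put $g=7/(128d^2)$. Under $P_x$, a satisfied term has expected profit $\frac12$, the default has $\frac12-g$, and an unsatisfied term has at most $\frac12-2g$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the ensemble estimates all these profits to within $1/(40d^2)<g/2$, except with probability $2e^{-M/(800d^4)}$. Outside this event, the score is a known function of $\phi(x)$ and $Y$, and its values for the two labels differ by $\frac14$.

Take $M=\lceil A(dk/\varepsilon)^5\rceil$, with $A$ a large constant depending on the learner. The failure probability, summed over the polynomially many instances used, is then at most $\varepsilon$. Labeled examples of $\phi$ therefore simulate the alignment data to within total variation $\varepsilon$.

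To classify a new $x$, draw an ensemble and an outcome, evaluate the proxy, and return the label whose score is nearer. By Markov's inequality, the classification error is $O(\varepsilon)$. ∎
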